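# AN ENTROPY LAW AT ALL FIXED POINTS OF SPARSE BAYESIAN LEARNING, AND DETERMINISTIC CLOSURE FOR ROTATIONALLY INVARIANT DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The published large-system laws for Sparse Bayesian Learning concern i.i.d. Gaussian designs and depend on how the fixed point is selected. We prove a law that holds simultaneously at all fixed points with bounded mean square error, at every noise level, for right-rotationally invariant designs with any bounded spectrum. It bounds the relative entropy between the coordinate statistics and a scalar Gaussian channel. At a local maximum of the evidence with a single-valued scalar rule, the spike-and-tail Gaussian law holds if and only if one correlation coefficient vanishes, and a three-equation closure follows. When the algorithmic noise variance is large, all Karush–Kuhn–Tucker (KKT) points obey this exact law. Such points persist as long as the solution of the closure stays stable and isolated.

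***Index Terms*—** Sparse Bayesian Learning, rotationally invariant designs, relative entropy, deterministic closure

## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) fits one prior variance per coefficient by maximizing the evidence, usually by expectation-maximization (EM) [1, 2]. Xiao and Slock [3] proposed a noncentral chi-square law and a closure for any EM fixed point under an i.i.d. Gaussian design. No single law can cover all fixed points, since the zero vector is one of them. Moreover, a leave-one-out resolvent depends on the deleted column through the other learned variances. Their sequel [4] accounts for this feedback. Its corrected law assumes a compatible family of stationary branches with bounded variances, uniformly positive Hessians and few support transitions. It does not show that such branches exist, and it leaves other designs open.

For rotationally invariant designs, scalar laws are known for message passing [5, 6] and convex estimators [7]. We borrow the two extrinsic errors of [5, 6], and our stability index is of de Almeida–Thouless type, as in [8]. Constraining all critical points by a first moment is the method of [9, 10], and [11] deduces Gaussianity from an entropy inequality in another setting. This paper proves (i) an entropy inequality at every EM fixed point of bounded error, with no selection or stability assumption; (ii) a necessary and sufficient condition for the exact law, with its closure for a general spectrum; and (iii) ranges of the noise variance in which the exact law holds or fails.

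## 2. SYSTEM MODEL AND FIXED-POINT SETUP

Let $y=Ax+v_g$, where $v_g\sim\mathcal N(0,\sigma_g^2I_m)$, $\sigma_g>0$ and $m/n\to\delta\in(0,1)$. The signal is deterministic. Its empirical law converges, with its second moment, to that of a variable $X$ with $0<\mathbb EX^2<\infty$.

The design is $A=A_0O$, where $O$ is Haar orthogonal, $A_0^\top A_0$ is diagonal, and $O,A_0,v_g$ are independent. Almost surely, $\limsup\|A\|$ is at most a constant, and the spectral law of $A^\top A$ converges to a deterministic law with mean $\bar\lambda>0$. Gaussian matrices and Haar row-orthogonal matrices are examples. Probability estimates in Sec. 3 are conditional on $(A_0,v_g)$.

For an algorithmic variance $\sigma^2$ and $\Gamma=\mathrm{diag}(\gamma)\succeq0$, put
$$Q=(\sigma^2I+A\Gamma A^\top)^{-1},\quad G=A^\top QA,\quad d_i=G_{ii},$$
$$p=A^\top Qy,\quad \mu=\Gamma p,\quad w=\mu-x.$$
SBL minimizes $L=-\log\det Q+y^\top Qy$, whose gradient is $(d_i-p_i^2)_i$. The EM update adds $\gamma_i^2(p_i^2-d_i)$ to $\gamma_i$. Thus $\gamma$ is an *EM fixed point* when $p_i^2=d_i$ on $S=\{i:\gamma_i>0\}$. It is a *KKT point* when also $p_i^2\le d_i$ off $S$. A *local maximum* of the evidence is a KKT point and satisfies
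$$(2p_ip_jG_{ij}-G_{ij}^2)_{i,j\in S}\succeq0.\tag{1}$$

### 2.1. Spectral scalars

Write $W=A^\top A/\sigma^2=O^\top\mathrm{diag}(\lambda_j)O$, $b=OA^\top v_g/\sigma^2$ and $u=Ow$. Since $p=A^\top(y-A\mu)/\sigma^2$,
$$(Op)_j=b_j-\lambda_ju_j.\tag{2}$$
The pairs $(\lambda_j,b_j)$ converge empirically, with second moments, to $(\lambda,b)$, where $b\mid\lambda\sim\mathcal N(0,\sigma_g^2\lambda/\sigma^2)$. Note that $\delta_0=\Pr(\lambda>0)\in(0,1)$.

For $q>0$, let $k>0$ solve $\mathbb E(\lambda+k)^{-1}=q$. Set $R(q)=1/q-k$ and $R(0)=\mathbb E\lambda$. With $h=R(q)$, the variable
$$\varrho=\frac{\lambda-h}{1+q(\lambda-h)}$$
is centered. Let $\omega=\mathbb E\varrho^2$. Implicit differentiation of $\mathbb E\varrho=0$ shows that $R$ is smooth on $[0,\infty)$, with
$$-R'(q)=\frac{\omega}{1+q^2\omega}>0.\tag{3}$$
Also $qR(q)=\mathbb E[\lambda/(\lambda+k)]$ increases from $0$ to $\delta_0$, so $R$ decreases to $0$. Let $q(h)$ be the inverse of $R$, extended by zero for $h>\mathbb E\lambda$, and put
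$$\psi(h)=\mathbb E\log\big(1+q(h)(\lambda-h)\big).$$
Then $\psi'=-q$ and $\psi\ge0$.

### 2.2. Asymptotic regime and scope

Take any EM fixed points along a subsequence of $n$, with $\|\mu\|^2=O(n)$ and with $\sigma^2$ converging in $(0,\infty)$. The points and the variances may depend on the data in any way. Let $\ell_i=\mathrm{sign}(\mu_i)$, which is nonzero exactly on $S$. By Lemma 1 below, along a further subsequence the following converge:

- the empirical law of $(x_i,\ell_i,\gamma_i,\mu_i,p_i)$, to that of $(X,\ell,\gamma,\mu,p)$;
- the empirical law of $(\lambda_j,b_j,u_j)$, to that of $(\lambda,b,u)$;
- the Gram matrix of $(w,p)$ divided by $n$, to a matrix $\Xi$.

We call such a limit a *state*, and write $\langle\cdot,\cdot\rangle$ for limiting normalized inner products. All results on states hold on one event of probability one, for all states at once.

In a state, define $\eta>0$, $\kappa$ and $\Pi$ by
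$$\eta=R\Big(\mathbb E\frac{\gamma}{1+\eta\gamma}\Big),\qquad \kappa=\frac{\eta}{2+\eta\gamma},\qquad \Pi=1\{\ell\ne0\}.\tag{4}$$
With $\eta=R(q_0)$, the first equation reads $q_0R(q_0)=\mathbb E[\eta\gamma/(1+\eta\gamma)]$. The left side increases strictly from zero, and the right side is nonincreasing in $q_0$ with limit zero. Hence $\eta$ exists, is unique, and is continuous in the law of $\gamma$.

## 3. COORDINATE-WISE LAW AT EVERY FIXED POINT

We first place the coordinates on a scalar curve. We then bound the probability that a random rotation carries a point of this curve's $n$-fold product close to the affine space (2).

### 3.1. A single-coordinate identity, uniformly in the hyperparameters

**Lemma 1** (A priori bounds). *There is $\epsilon_0>0$ such that, eventually, $A_I^\top A_I\succeq\bar\lambda/2$ whenever $|I|\le n_0=\lfloor\epsilon_0n\rfloor$. For $\sigma^2$ in a compact subset of $(0,\infty)$:*

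*(a) If $p_i^2\ge d_i$ on $S$, then $\min(\#\{i:\gamma_i>M^2\},n_0)\le2\|\mu\|^2/M$ for all $M$ above a constant.*

*(b) If $L(\gamma)\le Cn$, then $\|\mu\|^2=O(n)$.*

*Proof.* The first claim follows from concentration on the sphere and a union bound over a net of sparse unit vectors.

Let $I=\{i:\gamma_i>M\}$ and $P=A_I\Gamma_IA_I^\top$. For (a),
$$\|\mu\|^2/M\ge\sum_I\gamma_ip_i^2\ge\mathrm{tr}(PQ)\ge\mathrm{tr}\,P(\sigma^2+M\|A\|^2+P)^{-1}.$$
At least $\min(\#\{\gamma_i>M^2\},n_0)$ eigenvalues of $P$ are at least $\bar\lambda M^2/2$, and each contributes at least $1/2$.

For (b), $|I|\ge n_0$ would give $L\ge m\log\sigma^2+n_0\log(\bar\lambda M/2\sigma^2)$. So $|I|<n_0$ for a large fixed $M$. We have $\|\mu_{I^c}\|^2\le M\sum\gamma_ip_i^2\le M\|y\|^2/\sigma^2$. The first claim and $\|A\mu\|\le\|y\|$ then bound $\mu_I$. □

Part (a) gives the tightness of $\gamma$ used in Sec. 2.2. By (b), the condition $\|\mu\|^2=O(n)$ holds for global maximizers and for limits of EM from bounded initial values.

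**Lemma 2** (Uniform freeness). *Any finite family of uniformly bounded diagonal matrices with convergent joint empirical law is asymptotically free from $W$, even if it depends on $O$. Every polynomial $P$ in these matrices and $W$ satisfies $\sum_{i\ne j}P_{ij}^4=o(n)$.*

*Proof.* For deterministic diagonals, expected normalized traces converge to their free values [13]. We may take $O\in SO(n)$ without changing $W$. A $C$-Lipschitz function of $O$, in Frobenius norm, deviates from its mean by $t$ with probability at most $2e^{-c_0nt^2}$ [12, Sec. 4.4]. Hence normalized traces deviate by $\epsilon$ with probability at most $2e^{-c_\epsilon n^2}$.

Conjugation by diagonal sign matrices gives $\mathbb EP_{ij}=0$ for $i\ne j$, so $\mathbb EP_{ij}^4\le C/n^2$. The off-diagonal $\ell^4$ norm therefore has bounded mean. It exceeds $\epsilon n^{1/4}$ with probability at most $2e^{-c_\epsilon n^{3/2}}$.

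Both bounds survive a union over a sup-norm net of the diagonals, which has $e^{O(n)}$ points. A perturbation of operator norm $\epsilon$ changes a normalized trace by at most $\epsilon$, and the $\ell^4$ norm by at most $\epsilon n^{1/4}$. Apply Borel–Cantelli. □

We may thus compute in a tracial von Neumann algebra in which $W$ is free from a commutative algebra $\mathbb D$ of diagonal limits. Its trace is also written $\mathbb E$. The Fuglede–Kadison determinant $\Delta(a)=\exp\mathbb E\log|a|$ is multiplicative, and satisfies $\Delta(e^a)=e^{\mathrm{Re}\,\mathbb Ea}$ and $\Delta(a)\le\|a\|_2$ [14]. The next proof uses products of centered free elements, as in [15].

**Lemma 3** (Free calculation). *Let $0\le Z\in\mathbb D$, $q=\mathbb EZ$, $h=R(q)$ and $T=1+(W-h)Z$. Suppose $-R'(q)\mathbb EZ^2<1$. Then $\log\Delta(T)\le\psi(h)$. If $T$ is invertible, then $T^{-1}(W-h)$ is orthogonal to $\mathbb D$.*

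*Proof.* Regard $\varrho$ as a function of $W$ and put $a=\varrho\,(Z-q)$. Then $T=(1+q(W-h))(1+a)$. By freeness the powers of $a$ are orthogonal, and $\|a^j\|_2=r^j$ with $r^2=\omega\,\mathrm{Var}Z$. By (3), the hypothesis says $r<1$.

Let $f_J$ be the Taylor polynomial of $\log(1+z)$ of degree $J$. Since $\mathbb Ef_J(a)=0$,
$$\Delta(1+a)\le\|(1+a)e^{-f_J(a)}\|_2\le\sup_{|z|=r}|(1+z)e^{-f_J(z)}|\to1.$$
If $T$ is invertible, then $T^{-1}(W-h)=(1+a)^{-1}\varrho=\sum_j(-a)^j\varrho$ in $L^2$. Each term is orthogonal to $\mathbb D$ by freeness. □

**Lemma 4** (Single-coordinate identity). *Along a sequence defining a state,*
$$\sum_i\Big(d_i-\frac{\eta}{1+\eta\gamma_i}\Big)^2+\sum_{i\ne j}G_{ij}^4=o(n).\tag{5}$$

*Proof.* Truncating $\gamma$ at $M$ changes $G$ by a matrix of bounded norm and rank at most $\#\{\gamma_i>M\}$. By tightness and continuity of $\eta$, we may assume that $\gamma$ is bounded. Then $G=(1+W\Gamma)^{-1}W$ is a uniform norm limit of polynomials in $W$ and $\Gamma^{1/2}$. Lemma 2 handles the second sum.

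Take $Z=\Gamma(1+\eta\Gamma)^{-1}$ in Lemma 3, so that $h=\eta$. If $q>0$, then $Z\in[0,1/\eta]$ gives $\mathrm{Var}Z\le q(1-q\eta)/\eta$. Likewise $\varrho\in[-\eta/(1-q\eta),1/q)$ gives $\omega<\eta/(q(1-q\eta))$. So $r<1$, which is also true if $q=0$. Therefore
$$G-\eta(1+\eta\Gamma)^{-1}=(1+\eta\Gamma)^{-1}T^{-1}(W-\eta)(1+\eta\Gamma)^{-1}$$
is orthogonal to $\mathbb D$ in the limit. Test it against its own diagonal, which Lemma 2 permits. □

Define on $\mathbb R$ the function
$$g(t)=\sqrt{\eta+\eta^2t^2/4}-\eta t/2.$$
It is strictly convex, with bounded first and second derivatives. The relations $p^2=\eta/(1+\eta\gamma)$ and $\mu=\gamma p$ give $|p|=g(|\mu|)$ and $g'(|\mu|)=-\kappa$. Introduce the three smooth branches
$$\mathcal C(0,t)=(0,t),\qquad \mathcal C(\pm1,t)=\pm(t,g(t)).$$
Put $t_i=p_i$ off $S$ and $t_i=|\mu_i|$ on $S$. By (5), tightness, and boundedness of $p_i$ on $S$,
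$$\sum_i\|(\mu_i,p_i)-\mathcal C(\ell_i,t_i)\|^2=o(n).\tag{6}$$
In a KKT state, (5) also gives $|p|\le\sqrt\eta$.

### 3.2. A first-moment inequality

**Lemma 5** (Nondegeneracy). *Every state has $\det\Xi>0$.*

*Proof.* If $\langle w,w\rangle=0$, then $p$ is asymptotically $A^\top v_g/\sigma^2$, whose limit is a nondegenerate Gaussian independent of $X$. This contradicts $|p|=g(|X|)$ on $\{X\ne0\}$.

Otherwise, singularity means $\|p+aw\|^2=o(n)$ for some $a$. Given $X$, the line $p=a(X-\mu)$ meets the curve in at most five points. Fix $\epsilon>0$, and approximate these five values in probability by continuous functions of $X$. Consider vectors $w$ of norm $O(\sqrt n)$ whose joint empirical law with $x$ is close enough to the limit. All but an arbitrarily small fraction of their entries are within $\epsilon/2$ of five prescribed values. So these vectors have a deterministic $\epsilon\sqrt n$-net of size at most $6^n$.

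By (2), some net point $w'$ of norm at least $c_0\sqrt n$ satisfies $\|b-\mathrm{diag}(\lambda_j-a)Ow'\|\le C\epsilon\sqrt n$. A positive fraction of the $\lambda_j$ stay away from $a$, and $Ow'$ is uniform on a sphere. For each $w'$ this event has probability at most $C^n\epsilon^{c_1n}$, so the union bound is summable for small $\epsilon$. Rational approximations of $a,\sigma^2$ and a countable base of neighborhoods cover all states. □

Let $\mathrm{Ent}(\cdot\mid\cdot)$ denote conditional differential entropy, with counting measure on the label $\ell$. Let $\mathfrak m$ be the limit of $1/n$ times the eigenvalue counting measure of
$$K=W_{SS}-\mathrm{diag}(\kappa_i)_{i\in S},\qquad\text{and put}\qquad\Lambda=\int\log|z|\,\mathfrak m(dz).$$
By Lemma 2, $\mathfrak m$ and $\Lambda$ are determined by the laws of $\lambda$ and $(\ell,\gamma)$.

**Proposition 1** (Entropy balance). *In every state, the following terms are finite and satisfy*
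$$\mathrm{Ent}(\ell,t\mid X)+\mathrm{Ent}(u\mid\lambda,b)+\Lambda\ \ge\ \log(2\pi e)+\tfrac12\log\det\Xi.\tag{7}$$

*Proof.* Let $Y(\ell,t)$ and $Y'(u)$ be the $n\times2$ matrices with rows $\mathcal C(\ell_i,t_i)-(x_i,0)$ and $(u_j,b_j-\lambda_ju_j)$. Put $\Psi=OY-Y'$. By (2) and (6), $\|\Psi\|_F=o(\sqrt n)$ at the fixed point.

Let $\mathcal N$ be the set of $(\ell,t,u)$ such that the empirical laws of $(x_i,\ell_i,t_i)$ and $(\sigma^2\lambda_j,\sigma^2b_j,u_j)$ lie in small weak neighborhoods of their limits, and both normalized Gram matrices, of $Y$ and of $Y'$, lie in a small neighborhood of $\Xi$. With $f_\epsilon$ the centered Gaussian density of covariance $\epsilon^2I_{2n}$, set
$$I_n=\sum_\ell\iint 1_{\mathcal N}\,f_\epsilon(\Psi)\,dt\,du.$$
In this definition take $\epsilon$ rational, take the neighborhoods from countable bases, and replace $(\eta,\sigma^2)$ by rationals within $\epsilon^2$. The replacement changes $\Psi$ by $O(\epsilon^2\sqrt n)$. There are countably many choices, so Markov's inequality and Borel–Cantelli give $I_n\le n^2\mathbb EI_n$ eventually for each of them. We may therefore choose them after seeing the state.

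*Step 1: the expected integrand.* Fix a point of $\mathcal N$ and let $\Xi_n=Y^\top Y/n$. Let $nE$ be an independent $2\times2$ standard Wishart matrix with $n$ degrees of freedom. Then
$$\tilde Y=OY\,\Xi_n^{-1/2}E^{1/2}\Xi_n^{1/2}$$
has independent centered Gaussian rows of covariance $\Xi_n$. On an event of probability at least $1/2$ that depends only on $E$, we have $\|\tilde Y-OY\|_F\le C$. Since $\|\Psi\|_F=O(\sqrt n)$,
$$\mathbb Ef_\epsilon(\Psi)\le e^{C_\epsilon\sqrt n}\,\mathbb Ef_\epsilon(\tilde Y-Y').$$
The last expectation is the Gaussian density with row covariance $\Xi_n+\epsilon^2I$, evaluated at $Y'$. Its logarithm divided by $n$ tends to $-\log(2\pi e)-\frac12\log\det\Xi$ as $\epsilon$ and the neighborhoods shrink.

*Step 2: the volume.* Let $\nu_M$ be the product of the uniform law on the labels and a centered Gaussian of variance $M$. On $\{\|t\|^2\le Cn\}$, volume is at most $(3\sqrt{2\pi M}e^{C/2M})^n$ times $\nu_M^{\otimes n}$.

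Apply the exponential Chebyshev inequality to $\sum_i F(x_i,\ell_i,t_i)$, with $F$ bounded and continuous. By the variational formula for relative entropy, the resulting decay rate for small neighborhoods approaches the conditional relative entropy of $(\ell,t)$ given $X$ with respect to $\nu_M$. Letting $M\to\infty$, the volume exponent is at most any given number above $\mathrm{Ent}(\ell,t\mid X)$, once the neighborhood is small. The same argument applies to $u$.

*Step 3: the contribution of a fixed point.* Keep its labels fixed, and let $J$ be the Jacobian of $\Psi$ in $(t,u)$. Eliminating $u$ leaves a block triangular matrix, which shows that
$$|\det J|=|\det K'|,\qquad K'=W_{SS}+\mathrm{diag}(g'(t_i))_{i\in S}.$$
Since $\|K'-K\|_F^2=o(n)$, the limiting spectral measure of $K'$ is $\mathfrak m$.

Fix $\theta\in(0,1)$. Form $K_\theta$ by replacing the eigenvalues of $K'$ in $(-\theta,\theta)$ by $\theta$. Form $J_\theta$ from $J$ by adding $K_\theta-K'$ to the block $\mathrm{diag}(g'(t_i))$. Then
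$$|\det J_\theta|=|\det K_\theta|,\qquad\|J_\theta^{-1}\|\le C/\theta,\qquad\|J-J_\theta\|\le2\theta.$$
The rank of $J-J_\theta$ is at most $n(\mathfrak m_\theta+o(1))$, where $\mathfrak m_\theta=\mathfrak m([-\theta,\theta])$.

By Markov's inequality, a standard Gaussian $z\in\mathbb R^{2n}$ satisfies, with probability at least $1/3$,
$$\big|\|z\|^2-2n\big|\le n^{3/4},\quad \|(J-J_\theta)J_\theta^{-1}z\|^2\le Cn(\mathfrak m_\theta+o(1)),\quad \|J_\theta^{-1}z\|_4^4\le C_\theta n.$$
The set of such $z$ therefore has volume at least $(2\pi e)^ne^{-o(n)}$. Move the fixed point by $\epsilon J_\theta^{-1}z$. For small $\epsilon$ it stays in $\mathcal N$. Since $g''$ is bounded, Taylor's formula gives
$$\|\Psi\|_F\le\epsilon\sqrt{2n}\,\big(1+C\sqrt{\mathfrak m_\theta}+C_\theta\epsilon+o(1)\big).$$
Integrating over these points,
$$\frac1n\log I_n\ge-\int\log\max(|z|,\theta)\,\mathfrak m(dz)-C\sqrt{\mathfrak m_\theta}-C_\theta\epsilon-o(1).$$

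*Step 4: comparison.* Compare this with Steps 1 and 2. Let $\epsilon\to0$, shrink the neighborhoods, and then let $\theta\to0$. The entropies are bounded above because the second moments are finite. So $\mathfrak m$ has no atom at zero, and (7) follows. All three terms on its left are bounded above, and hence all are finite. □

### 3.3. Limiting law of the hyperparameters

For $h>0$ and $q=q(h)$, define two error vectors, their powers and their correlation:
$$\xi=p+hw,\qquad\zeta=w-q\xi,$$
$$V=\langle\xi,\xi\rangle,\qquad V'=\langle\zeta,\zeta\rangle,\qquad c(h)=\frac{\langle\xi,\zeta\rangle}{\sqrt{VV'}}.$$
Thus $U=p+h\mu=hX+\xi$ is the output of a scalar channel. The entries of $O\zeta$ have limit $\hat\zeta=(1+q(\lambda-h))u-qb$. Put
$$D_1=\tfrac12\log(2\pi eV)-\mathrm{Ent}(\xi\mid X),\qquad D_2=\tfrac12\log(2\pi eV')-\mathrm{Ent}(\hat\zeta\mid\lambda,b).$$
These measure distance from Gaussianity, because
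$$D_1=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid X)\,\|\,\mathcal N(0,V)\big)+\frac{V-\mathbb E\xi^2}{2V}$$
and both terms are nonnegative. So $D_1=0$ means that $\xi\sim\mathcal N(0,V)$ independently of $X$, with convergence of second moments. The analogous statement holds for $D_2$.

Finally, let $H(h)$ be the Shannon entropy of $\mu$ given $(X,U)$, and let
$$\phi(h)=\mathbb E\big[\Pi\log|h-\kappa|\big]+\psi(h).$$

**Theorem 1** (Law at every EM fixed point). *Almost surely, for every state and every $h>0$,*
$$D_1+D_2\ \le\ H(h)-\tfrac12\log\big(1-c(h)^2\big)+\Lambda-\phi(h).\tag{8}$$
*All terms are finite and $H\le\log3$. For KKT states, $H(h)=0$ whenever $h\ge\eta/2$. In every state, the law of $\gamma$ given $X$ consists of a mass at zero and a density, and $|S|/n\to\Pr(\gamma>0)$.*

*Proof.* By Proposition 1, $t$ has a density given $(X,\ell)$. On the active branches $t\ge0$ and $\gamma=t/g(t)$, which proves the last sentence.

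The derivative of $U$ in $t$ has modulus $1$ on the inactive branch and $|h-\kappa|$ on the active ones. As $g(t)+ht$ is positive and strictly convex for $t\ge0$, each value of $U$ has at most three preimages. In a KKT state with $h\ge\eta/2$ it has one: the inactive branch has $|U|\le\sqrt\eta$, and $g(t)+ht$ increases from $\sqrt\eta$.

The function $|h+g'(t)|^{-1/2}$ is integrable against a Gaussian on $t>0$, and $t$ has finite relative entropy with respect to that Gaussian. So $\phi(h)$ is finite. Changing variables gives
$$\mathrm{Ent}(\ell,t\mid X)=\mathrm{Ent}(\xi\mid X)+H(h)-\mathbb E[\Pi\log|h-\kappa|],$$
$$\mathrm{Ent}(u\mid\lambda,b)=\mathrm{Ent}(\hat\zeta\mid\lambda,b)-\psi(h).$$
The map $(w,p)\mapsto(\zeta,\xi)$ has determinant one, so $\det\Xi=VV'(1-c^2)$. Substitute these in (7). □

One consequence is that every KKT state has $\Pr(\gamma>0)>0$. Otherwise $H=\Lambda=0$ and $\phi=\psi\ge0$. The quantity $\langle\xi,\zeta\rangle$ runs from $-\infty$ to $+\infty$ as $h$ ranges over $(0,\infty)$. At one of its zeros, (8) makes $\xi$ Gaussian and $p=hX+\xi$ unbounded, contradicting $|p|\le\sqrt\eta$.

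## 4. DETERMINISTIC CLOSURE

At a local maximum, one value of $h$ removes the determinant term from (8). We identify it and then treat the case of zero correlation.

### 4.1. The response of a state

Define
$$Z_h=\frac{1\{\gamma>0\}}{h-\kappa},\qquad \iota(h)=-R'(q(h))\,\mathbb EZ_h^2.$$
We call $\iota$ the stability index. For $h$ above the essential supremum of $\kappa$ on the active set,
$$\phi'(h)=\mathbb EZ_h-q(h).\tag{9}$$

**Proposition 2** (Response). *(a) In a KKT state, if $h>\eta/2$, $q(h)=\mathbb EZ_h$ and $\iota(h)<1$, then $\Lambda\le\phi(h)$.*

*(b) In a state of local maxima, $\mathfrak m$ is carried by $[0,\infty)$ and $q=\int z^{-1}\mathfrak m(dz)$ is finite. The* response *$h=R(q)$ satisfies $h>\kappa$ almost surely on $\{\gamma>0\}$, and*
$$q=\mathbb EZ_h,\qquad\iota(h)\le1,\qquad\Lambda\le\phi(h).$$
*Moreover, $\phi$ is strictly increasing on $[h,\infty)$.*

*Proof.* Call $e\ge0$ admissible if there is $q_e$ such that, with $h_e=R(q_e)$, the variable $Z=\Pi/(e+h_e-\kappa)$ is bounded and nonnegative, $\mathbb EZ=q_e$, and $\iota_e=-R'(q_e)\mathbb EZ^2<1$. For such $e$, let $T$ be as in Lemma 3 and $K_e=\Pi(W-\kappa+e)\Pi$. Direct multiplication gives
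$$(1-\Pi+K_e)\big(1+(1-\Pi)W\Pi\big)=T\big(1-\Pi+(e+h_e-\kappa)\Pi\big).\tag{10}$$
The second factor on the left is the exponential of a traceless element of square zero. Taking determinants,
$$\int\log|z+e|\,\mathfrak m(dz)\le\mathbb E[\Pi\log(e+h_e-\kappa)]+\psi(h_e).\tag{11}$$
The case $e=0$ is (a).

For (b), let $D=(\frac12-\epsilon)\eta(1+\eta\Gamma_S)^{-1}$. Divide (1) by $2p_ip_j$, and discard the indices with large $\gamma_i$ or with a non-small error in (5). By (5), the remaining matrix of off-diagonal terms $G_{ij}^2/(2p_ip_j)$ has squared Frobenius norm $o(n)$. Hence $G_{SS}-D$ has $o(n)$ negative eigenvalues. Now
$$\Gamma_S(G_{SS}-D)\Gamma_S=(\Gamma_S-\Gamma_S^2D)-(W_{SS}+\Gamma_S^{-1})^{-1}.$$
For positive definite matrices, $M_1-M_2$ and $M_2^{-1}-M_1^{-1}$ have the same inertia. So $W_{SS}-D(1-\Gamma_SD)^{-1}$ has $o(n)$ negative eigenvalues. As $\epsilon\to0$ this matrix tends to $K$ in norm, uniformly in $n$. Thus $\mathfrak m$ is carried by $[0,\infty)$.

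Next we show that every $e>0$ is admissible. Large values are admissible by contraction, and admissibility is an open condition by the implicit function theorem. For admissible $e>0$, (10) shows that $T$ is invertible and that, on the range of $\Pi$,
$$K_e^{-1}=ZT^{-1}=Z-ZT^{-1}(W-h_e)Z.$$
By Lemma 3, $Z$ is the conditional expectation of $K_e^{-1}$ onto $\mathbb D$. Hence $Z\le1/e$ and $q_e=\int(z+e)^{-1}\mathfrak m(dz)$. Differentiating $q_e=\mathbb EZ$ in $e$ gives $-q_e'(1-\iota_e)=\mathbb EZ^2$, so $1-\iota_e\ge e^2q_e^2$. These bounds make admissibility a closed condition in $(0,\infty)$.

Let $e\downarrow0$. Since $e+R(q_e)>\kappa>0$ on a set of positive probability, $q_e$ increases to a finite limit $q$. Monotone convergence and (11) give the stated relations.

Finally, let $\tilde h>h$. Either $q(\tilde h)=0$, or $q(\tilde h)=q_e=\mathbb E[\Pi/(e+\tilde h-\kappa)]$ for some $e>0$. In both cases (9) gives $\phi'(\tilde h)>0$. □

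### 4.2. Closure and the cross term

For $h\ge\eta/2$, inverting $U=p+h\mu$ on the KKT curve gives the scalar rule of [4]:
$$\gamma=0\ \text{ if }U^2\le\eta;\qquad \eta(1+h\gamma)^2=U^2(1+\eta\gamma),\ \gamma>0,\ \text{ otherwise}.\tag{12}$$
Here $\mu=\gamma U/(1+h\gamma)$ is a locally absolutely continuous function of $U$, with derivative $Z_h$.

**Theorem 2** (Exact law and closure). *In every state of local maxima, with $h$ its response,*
$$D_1+D_2\le H(h)-\tfrac12\log(1-c^2).\tag{13}$$
*If $h\ge\eta/2$, then $H=0$ and $c\ge0$. In that case $c=0$ if and only if*
$$U=hX+\sqrt V\,N,\qquad N\sim\mathcal N(0,1)\text{ independent of }X.\tag{14}$$
*When this holds, $\gamma$ is given by (12) with $U^2/V\mid X\sim\chi_1^2(h^2X^2/V)$, the mean square error converges to $\mathcal E=\mathbb E(\mu-X)^2$, and, with $q=\mathbb EZ_h$,*
$$\eta=R\Big(\mathbb E\frac\gamma{1+\eta\gamma}\Big),\qquad h=R(q),\qquad V=\frac{\sigma_g^2}{\sigma^2}\big(R(q)+qR'(q)\big)-R'(q)\,\mathcal E.\tag{15}$$

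*Proof.* Theorem 1 and Proposition 2 give (13). Assume $h\ge\eta/2$. If $c(h)<0$, then $c(\tilde h)=0$ for some $\tilde h>h$. At that value (8) gives $0\le\phi(h)-\phi(\tilde h)<0$, which is impossible.

If $c=0$, then $D_1=D_2=0$, and (14) follows. Conversely, (14) makes the $\xi_i^2$ uniformly integrable. Gaussian integration by parts then gives $\langle\xi,w\rangle=\mathbb E[\xi(\mu-X)]=qV$, that is, $c=0$.

It remains to prove the last equation of (15). At a KKT point $p_i^2\le\|W\|$, so the squares of the entries of $w=(\xi-p)/h$ are uniformly integrable. Thus $\mathcal E=\langle w,w\rangle=V'+q^2V$. By (2), the entries of $O\xi$ have limit $(1-q\varrho)b-\varrho\hat\zeta$. Since $D_2=0$, the variable $\hat\zeta$ is centered and independent of $(\lambda,b)$, and second moments converge. Using $\lambda(1-q\varrho)=\varrho+h(1-q\varrho)$, we get
$$V=\frac{\sigma_g^2}{\sigma^2}\big(h(1+q^2\omega)-q\omega\big)+\omega(\mathcal E-q^2V).$$
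Solve for $V$ and use (3). □

### 4.3. Gaussian designs and noise learning

For i.i.d. $\mathcal N(0,1/m)$ entries, $R(q)=(\sigma^2+q/\delta)^{-1}$. Then (15) gives the relations of [4], including $V=h^2(\sigma_g^2+\mathcal E/\delta)$. Setting $h=\eta$ in (12) would give the rule $\gamma=(U^2-\eta)_+/\eta^2$ of [3]. However, for every spectrum, (15) implies
$$hq\ge\Pr(\gamma>0)>\mathbb E\frac{\eta\gamma}{1+\eta\gamma}.$$
As $qR(q)$ is increasing, $h<\eta$ strictly.

Theorems 1 and 2 allow $\sigma^2$ to depend on the data. They therefore cover a learned noise variance whenever its limit is positive and finite.

## 5. RANGE OF THE EXACT LAW

A *solution* is a positive triple $(\eta,h,V)$ with $h\ge\eta/2$ that satisfies (15) under the law (12), (14). We say that KKT points *follow* it if the empirical law of $(x_i,\gamma_i,\mu_i,p_i)$, the active fraction and the mean square error converge to the values it predicts.

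**Lemma 6** (Rigidity). *Consider a KKT state and a compact interval $\mathcal J\subset(\eta/2,\infty)$ on which $c$ has a zero. Suppose $\phi$ has a unique minimizer $h$ on $\mathcal J$, which is interior and satisfies $\iota(h)<1$. Then (14) and (15) hold.*

*Proof.* By (9) and Proposition 2(a), $\Lambda\le\phi(h)$. At a zero $\tilde h$ of $c$, (8) gives $0\le D_1+D_2\le\phi(h)-\phi(\tilde h)$. So $\tilde h=h$ and $D_1=D_2=0$. The last paragraph of the proof of Theorem 2 now applies. □

**Theorem 3** (Existence and failure of the exact law).

*(a) There are a constant $\sigma_1$ and a continuous curve of solutions for $\sigma\ge\sigma_1$ such that, almost surely, all KKT points follow the solution at their value of $\sigma$.*

*(b) Suppose this curve extends continuously to $[\sigma_0,\infty)$, where $\sigma_0>0$, with $h>\eta/2$ and $\iota<1$, and that some neighborhood of the curve contains no other solution. Then, almost surely, for large $n$ there is a connected set of pairs $(\sigma,\text{KKT point})$ projecting onto $[\sigma_0,\sigma_1]$ whose points follow the curve uniformly.*

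*(c) For all sufficiently small $\sigma$ there is no solution. Every state of local maxima then has $h<\eta/2$ or $c>0$.*

The hypothesis of (b) concerns only the three deterministic equations (15).

*Proof of (a).* Suppose $p_i^2\ge d_i$ on $S$. Then $\mathrm{tr}(I-\sigma^2Q)=\sum\gamma_id_i\le\sum\gamma_ip_i^2\le\|y\|^2/\sigma^2$. Consequently
$$\|A_S\|_F^2\le\sigma^2\|p\|^2+\|A\|^2\,\mathrm{tr}(I-\sigma^2Q)\le2\|A\|^2\|y\|^2/\sigma^2.$$
For large $\sigma$, Lemma 1 and the identity $\mu_S=(A_S^\top A_S+\sigma^2\Gamma_S^{-1})^{-1}A_S^\top y$ give
$$|S|\le Cn/\sigma^2,\qquad\|\mu\|\le2\|A_S^\top y\|/\bar\lambda.\tag{16}$$
The component of $A^\top y$ orthogonal to $x$ has uniform direction, and $\langle x,A^\top y\rangle=\bar\lambda\mathbb EX^2$. So the squared entries of $A^\top y$ are uniformly integrable. Hence $\langle\mu,\mu\rangle\to0$ as $\sigma\to\infty$, uniformly over states.

Now multiply $p,h,\eta,\kappa,\lambda$ by $\sigma^2$, divide $q,Z_h$ by $\sigma^2$, and multiply $V$ by $\sigma^4$. This makes $R$ independent of $\sigma$. As $\sigma\to\infty$, (4) and (16) give
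$$\eta\to\bar\lambda,\qquad\langle w,w\rangle\to\mathbb EX^2,\qquad\langle p,w\rangle\to-\bar\lambda\mathbb EX^2.$$
Fix a small interval $\mathcal J$ centered at $\bar\lambda$. Then $c$ is negative at its left end and positive at its right end. Also $\mathbb EZ_h$ and $\mathbb EZ_h^2$ tend to zero uniformly on $\mathcal J$. By (9), $\phi'$ starts negative, increases strictly up to $\bar\lambda$, and is positive from there on. Lemma 6 applies, so every KKT state follows a solution. By (15), this solution is close to
$$\big(\bar\lambda,\ \bar\lambda,\ \sigma_g^2\bar\lambda-R'(0)\mathbb EX^2\big).$$

It remains to prove uniqueness near this point. There $\mu=0$ unless $|X|+|N|\ge c_0\sigma$. The derivatives of $\mu$ and of the dimensionless quantity $\eta\gamma/(1+\eta\gamma)$ in the three parameters are at most $C(|X|+|N|)$, and vanish off that event. Also $q=\mathbb E[N\mu]/\sqrt V$. By dominated convergence, the right sides of (15) converge to the displayed point, with Lipschitz constants tending to zero. The contraction principle gives a unique nearby solution, continuous in $\sigma$.

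*Proof of (b).* At a solution on the curve, $\phi'(h)=0$ and $\langle\xi,\zeta\rangle=0$. By (3), $-q'(h)=q^2+1/\omega$. Holding the law of $(w,p)$ fixed,
$$\phi''(h)=-q'(h)(1-\iota)>0,\qquad\frac{d}{dh}\langle\xi,\zeta\rangle=V'+V/\omega>0.$$
So on a small interval $\mathcal J$ around $h$, we have $\phi''>0$, and both $\phi'$ and $c$ change sign.

These properties persist for KKT states that are close in $\sigma$, in $\Xi$, and in the law of $(X,\gamma,\mu,p)$. Indeed, on the KKT curve the indicator of $\gamma>0$ is discontinuous only at $(\gamma,p)=(0,\pm\sqrt\eta)$, which are null under (14). By Lemma 6, such a state follows a nearby solution. By hypothesis, that solution lies on the curve.

Let $r_n(\sigma,\gamma)$ be the bounded-Lipschitz distance between the empirical and predicted laws, plus the distance between the Gram matrices. It is continuous in $(\sigma,\gamma)$. By the preceding paragraph and compactness, there is $r_0>0$ such that
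$$\sup\{r_n(\sigma,\gamma):\ \sigma\in[\sigma_0,\sigma_1],\ \gamma\text{ is KKT},\ r_n\le r_0\}\to0.\tag{17}$$

Browder's theorem [16] says that a continuous one-parameter family of self-maps of a compact convex subset of $\mathbb R^n$ has a connected set of fixed points meeting both ends of the parameter interval. Apply it to the projection of $\gamma-\nabla L$ onto $[0,n^3]^n$.

These fixed points have $p_i^2\ge d_i$ on $S$. If $\|\mu\|^2=O(n)$, then Lemma 1(a) with $M=n^{5/4}$ shows that the upper constraints are inactive, so the point is KKT. This applies at $\sigma_1$ by (16), and wherever $r_n\le r_0$. At $\sigma_1$ we have $r_n\to0$ by (a). By (17) and connectedness, $r_n\to0$ uniformly on the whole connected set.

*Proof of (c).* We use the original scaling, and constants do not depend on $\sigma$. A solution has $\Pr(\gamma>0)\le hq<\delta_0$. Hence $1-\delta_0\le\Pr(U^2\le\eta)\le\sqrt{\eta/V}$, so $V\le C\eta$. Next, $kq=1-hq>1-\delta_0$, and Cauchy–Schwarz gives
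$$h+qR'(q)=\frac{\mathbb E[\lambda(\lambda+k)^{-2}]}{\mathbb E(\lambda+k)^{-2}}\ge\frac{(khq)^2}{\mathbb E\lambda}\ge\frac{(1-\delta_0)^2h^2\sigma^2}{\bar\lambda}.$$
By (15), $h^2\le CV\le C\eta\le Ch$. So $h$ and $\eta$ are bounded.

Since $\eta\gamma\le1+\eta\mu^2$ and $|\mu|\le|U|/h$, it follows that $\mathbb E[\eta\gamma]\le C$. Jensen's inequality on the active set yields
$$q_0R(q_0)=\mathbb E\frac{\eta\gamma}{1+\eta\gamma}\le\frac{C\delta_0}{C+\delta_0}<\delta_0.$$
The left side is a fixed increasing function of $q_0/\sigma^2$ with limit $\delta_0$. So $q_0/\sigma^2$ is bounded, and $\sigma^2\eta$ is bounded below. As $\eta$ is bounded above, $\sigma$ cannot be small. The last assertion follows from Theorem 2. □

**Corollary 1** (A prescribed coordinate). *Suppose a measurable rule commutes with column permutations and selects KKT points that follow a solution. If $x_{i_n}\to x_*$ in the support of $X$, then $\gamma_{i_n}$ converges in law to (12) evaluated at $U=hx_*+\sqrt VN$.*

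*Proof.* Exchanging $x_i$ and $x_j$ shifts the Gaussian law of $y$ given $A$ by a vector of norm at most $\sqrt2\|A\|\,|x_i-x_j|$. By exchangeability of the columns, the laws of $\gamma_i$ and $\gamma_j$ are within $C|x_i-x_j|+o(1)$ in total variation. Average over the indices with $|x_j-x_*|<\epsilon$, use empirical convergence, and let $\epsilon\to0$. □

## 6. CONCLUSION

One entropy inequality constrains all SBL fixed points of bounded error under rotationally invariant designs. At local maxima with a single-valued scalar rule, it reduces the exact law and its closure to the vanishing of one correlation. It also shows that fixed points with this law exist along the stable, isolated branch of the closure. We do not claim that (8) is attained when its right side is positive, and we give no convergence rates. Which law EM selects at small $\sigma^2$ is not determined here.
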